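# A coupling proof of the dimension-free error estimates for diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bortoli, Elie, Kazeykina, Ren and Zhang showed that the error of a diffusion model trained on $N$ data points, measured through a smooth test functional, is free of the curse of dimensionality. Their argument uses a backward Kolmogorov equation on the space of measures, and a family of piecewise equations for the discretized sampler. We give a short proof of both estimates that uses none of these equations. It consists of a triangle inequality, a synchronous coupling and three elementary lemmas. In discrete time, it also removes the convexity assumption on the scheduler and one term of the bound. The learned score may depend arbitrarily on the training sample. An example shows that one step of the original argument fails for such scores, and clarifies how the mixing assumption must be read.

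## 1 Introduction

A score-based generative model turns data into noise by a forward diffusion and produces new samples by approximating the reversed dynamics [17]. Its output differs from the data distribution $m_0$ for several reasons. Only $N$ data points are available, the score is learned imperfectly, and the reversed process is started at equilibrium, discretized and stopped early.

In Wasserstein distance, the empirical measure is already at distance of order $N^{-1/d}$ from $m_0$ in high dimension $d$. De Bortoli, Elie, Kazeykina, Ren and Zhang [1] instead compare distributions through a smooth functional $G$. Their main result [1, Theorem 3.5] is a mean-square bound whose statistical term is $1/N$ in every dimension. A companion result [1, Theorem 3.10] includes time discretization and leads to a variational problem for the scheduler.

The proof in [1], the only one we know, transports $G$ backward along the sampler and studies the resulting function $U(t,m)$. This takes a Kolmogorov equation and a chain rule on the space of measures, the differentiability theory of [6], a lifting to $\mathbb R^{d+1}$, and a leave-two-out covariance estimate adapted from [10]. The discrete result has a separate proof, using piecewise equations, gradient bounds and two estimates from [9].

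Our proof leaves $G$ fixed and moves the measure. If $Q$ is the transition kernel of the sampler, we follow the chain

$$
m^*Q\ \longrightarrow\ m_T^NQ\ \longrightarrow\ m_\delta^N\ \longrightarrow\ m_\delta\ \longrightarrow\ m_0. \tag{1}
$$

The four links are controlled by total variation, Grönwall's lemma, a martingale and the ordinary Itô formula. The sampler is never differentiated. Time discretization affects only the second link, so the two theorems share the rest of the proof.

## 2 Background

We keep the notation of [1]. Let $x_0^1,\dots,x_0^N$ be independent with law $m_0$, and let $m_0^N$ be their empirical measure. The forward diffusion

$$dX_t=b(X_t)\,dt+dW_t$$

has transition kernels $P_t$ and invariant law $m^*$. Put $m_t=m_0P_t$ and $m_t^N=m_0^NP_t$. As in [1], we work in the space $\mathcal P_2$ of laws on $\mathbb R^d$ with finite second moment, so $m_0,m^*\in\mathcal P_2$.

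Fix $0<\delta<T$ and $\alpha\ge0$, and set $a=(\alpha^2+1)/2$. Given the sample, the reversed equation

$$
d\overleftarrow X_t=\big(-b+a\nabla\log m^N_{T-t}\big)(\overleftarrow X_t)\,dt+\alpha\,d\overleftarrow W_t \tag{2}
$$

has a weak solution on $[0,T-\delta]$ with $\overleftarrow X_t\sim m^N_{T-t}$. This standard fact is also the starting point of [1]. For $\alpha=1$ one can take $\overleftarrow X_t=X_{T-t}$ [7]. For any $\alpha$, the curve $m^N_{T-t}$ solves the Fokker–Planck equation of (2). Such a curve is the marginal flow of a weak solution whenever the drift is integrable along it [18], which Assumption 3.2 below ensures.

The sampler replaces the score by a measurable approximation $S^*$, with $t\mapsto S_t^*(0)$ integrable:

$$
dY_t=\big(-b+aS^*_{T-t}\big)(Y_t)\,dt+\alpha\,d\overleftarrow W_t. \tag{3}
$$

Let $Q$ be its kernel from time $0$ to time $T-\delta$. The generated law is $\mu^*_{T-\delta}=m^*Q$.

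We write $H$ for relative entropy, $\mathcal I$ for relative Fisher information, and $\mathbb E_N$ for expectation given the sample. For a random variable, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. For a signed measure, $\|\xi\|=\sup_{|f|\le1}\langle f,\xi\rangle$. Markov kernels contract this norm, and Pinsker's inequality reads $\|\mu-\nu\|^2\le2H(\mu|\nu)$.

## 3 Main result

### 3.1 Continuous-time model

**Assumption 3.1.** The drift $b$ is $\kappa$-Lipschitz, and the forward diffusion dissipates entropy at a rate $\rho>0$: for every initial law $\nu$ and every $t\ge0$,

$$H(\nu P_t|m^*)\le e^{-2\rho t}H(\nu|m^*). \tag{4}$$

**Assumption 3.2.** The function $S_t^*$, which may depend on the sample, is $L$-Lipschitz for $t\in[\delta,T]$, and

$$\mathbb E\int_\delta^T\big\langle|\nabla\log m_t^N-S_t^*|^2,m_t^N\big\rangle\,dt\le\epsilon^2.$$

The linear derivative of $G:\mathcal P_2\to\mathbb R$ is characterized by

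$$
G(m')-G(m)=\langle f,m'-m\rangle,\qquad f=\int_0^1\frac{\delta G}{\delta m}\big(m+\lambda(m'-m),\cdot\big)\,d\lambda. \tag{5}
$$

Iterating this definition gives $\frac{\delta^2G}{\delta m^2}$. The intrinsic derivative is $D_mG=\nabla\frac{\delta G}{\delta m}$.

**Assumption 3.3.** The derivatives $\frac{\delta G}{\delta m}$, $D_mG$, $\nabla D_mG$ and $\frac{\delta^2G}{\delta m^2}$ exist and are bounded.

Let $A_0,A_1,A_2,A_3$ be the supremum norms of $\frac{\delta G}{\delta m}$, $D_mG$, $\nabla\cdot D_mG$ and $\frac{\delta^2G}{\delta m^2}$. We also use the finite moments

$$B=\sup_{t\le1}\langle|b|,m_t\rangle,\qquad M=\iint|x-y|^2\,m_0(dx)\,m^*(dy).$$

**Theorem 3.4** (cf. [1, Theorem 3.5]). *Under Assumptions 3.1–3.3,*

$$
\mathbb E\big|G(\mu^*_{T-\delta})-G(m_0)\big|^2\le C\Big(\frac1N+e^{-2\rho T}+C_T\epsilon^2(\alpha^2+1)^2+\delta^2\Big), \tag{6}
$$

*where $C_T=Te^{2(\kappa+aL)T}$, and $C$ depends only on $A_0,\dots,A_3,\kappa,\rho,B,M$.*

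*If $S^*$ does not depend on the sample, it suffices to assume (4) for $\nu=m_0$. In that case $C$ depends only on $A_0,\dots,A_3$, $B$ and $H(m_0|m^*)$.*

**Remark 3.5.** In [1], inequality (4) is written with initial law $m_0$. It can be read as a property of the forward dynamics, as above, or as a condition on the data law alone. Theorem 3.4 covers all scores under the first reading, and sample-independent scores under the second. In the remaining case the estimate is false with the constants of [1]; see Proposition 4.1.

### 3.2 Discrete-time model and optimal scheduling

Now let $b(x)=-x$, so that $m^*=\mathcal N(0,\frac12I_d)$, and run the forward process on a clock $g$ with $g(0)=0$:

$$dX_t=-\dot g(t)X_t\,dt+\sqrt{\dot g(t)}\,dW_t.$$

Thus $m_t^N=m_0^NP_{g(t)}$ in this setting. With $p_t^N=dm_t^N/dm^*$, the process $\overleftarrow X_t=X_{T-t}$ solves

$$
d\overleftarrow X_t=\dot g(T-t)\big(-\overleftarrow X_t+\nabla\log p^N_{T-t}(\overleftarrow X_t)\big)dt+\sqrt{\dot g(T-t)}\,d\overleftarrow W_t. \tag{7}
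$$

Let $t_k=kh$ and $t_K=T-\delta$. On $[t_k,t_{k+1})$ the discretized sampler follows

$$
dY_t=\dot g(T-t)\big(-Y_t+S^*_{T-t_k}(Y_{t_k})\big)dt+\sqrt{\dot g(T-t)}\,d\overleftarrow W_t. \tag{8}
$$

Write $\mu_t^h$ for its law when $Y_0\sim m^*$, and put $h_k=g(T-t_k)-g(T-t_{k+1})$.

**Assumption 3.6.** Each $S_t^*$, possibly depending on the sample, is $L$-Lipschitz, and

$$\mathbb E\sum_{k<K}h_k\epsilon_k^2\le\epsilon^2,\qquad \epsilon_k^2:=\big\langle|\nabla\log p^N_{T-t_k}-S^*_{T-t_k}|^2,m^N_{T-t_k}\big\rangle.$$

**Assumption 3.7.** The functional is $G(m)=\langle\varphi,m\rangle$, with $\varphi,\nabla\varphi,\Delta\varphi$ bounded. The scheduler $g$ is increasing and satisfies $g(\delta)=\delta$.

**Theorem 3.8** (cf. [1, Theorem 3.10]). *Let Assumptions 3.6 and 3.7 hold, and put $C_T=e^{2(1+L)g(T)}$. Up to a factor depending only on $M$,*

$$
\begin{aligned}
\mathbb E\big|G(\mu^h_{T-\delta})-G(m_0)\big|^2\lesssim{}&\big(\|\nabla\varphi\|_\infty^2+\|\Delta\varphi\|_\infty^2\big)\delta^2+\|\varphi\|_\infty^2\Big(e^{-2g(T)}+\frac1N\Big)+C_T\|\nabla\varphi\|_\infty^2\epsilon^2\\
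&+C_T\|\nabla\varphi\|_\infty^2\,\mathbb E\big[\mathcal I(m_\delta^N|m^*)\big]\,h\sum_{k<K}e^{2(\delta-g(T-t_{k+1}))}\int_{t_k}^{t_{k+1}}|\dot g(T-t)|^2dt.
\end{aligned}
$$

The statement in [1] also assumes that $g$ is convex, has $e^{-g(T)}$ in place of $e^{-2g(T)}$, and contains the additional term $\dot g(T)e^{2(\delta-g(T))}$. The Fisher information there is random and must be understood in expectation, as here. The same exponential $e^{2(1+L)g(T)}$ appears in the constant $C_T$ of [1, Section 8].

The continuous analogue of the last sum gives the scheduler of [1, Corollary 3.11].

**Corollary 3.9.** *Among schedulers with $g(0)=0$ and $g(T)=T'$, the unique minimizer of $\int_0^T\dot g^2e^{-2g}\,dt$ is*

$$g^*(t)=-\log\Big(1-\frac tT\big(1-e^{-T'}\big)\Big).$$

## 4 Discussion on the assumptions and constants

This section compares our statements with those of [1]. It is not used in their proofs.

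**The constants.** The constant produced by the proof in [1] depends on $H(m_0|m^*)$ and, through Itô's formula, on $B^2$. Both can grow with $d$. In both papers, "dimension-free" means that $d$ enters only through such quantities. Using $M$ loses nothing in this respect, because Assumption 3.1 implies

$$M\le c(\kappa,\rho)\big(1+B^2+H(m_0|m^*)\big). \tag{9}$$

We check this in Appendix B.1.

**Dependence on the sample.** The original proof applies a sampling estimate for fixed functionals [1, Lemma 7.2] to $U(0,m)=G(mQ)$. This is not justified when $Q$ depends on the sample. Our proof avoids that step, since total variation contracts under every kernel. The following example, constructed in Appendix B.2, shows that the difficulty is real.

**Proposition 4.1.** *Take $b(x)=-x$, $m_0=m^*$, $\alpha=0$ and $G(m)=\int\cos(x_1)\,m(dx)$. Let $N=d^2$, $\delta=d^{-2/3}$ and $T=\frac1{20}\log d$. There are sample-dependent scores satisfying Assumption 3.2 such that, as $d\to\infty$,*

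$$C_T\epsilon^2=O(d^{-2}),\qquad \mathbb E\big|G(\mu^*_{T-\delta})-G(m_0)\big|^2\longrightarrow(1-e^{-1/4})^2,$$

*with $C_T$ as in Theorem 3.4.*

Here (4) holds for $\nu=m_0$ at every rate. With $\rho=20$, the bracket in (6) is $O(d^{-4/3})$, while $1+B^2+H(m_0|m^*)=O(d)$. So entropy decay for the data law alone does not give (6) with the constants of [1]. With the true rate $\rho=1$ the bracket still tends to zero, so some moment dependence in $C$ is unavoidable.

## 5 Related works

**Stability of the sampler.** Wasserstein stability under a Lipschitz learned score was proved by Kwon, Fan and Lee [12]. The coupling we use, which evaluates the score error along the exact reversed process, is standard; see Beyler and Bach [4]. Mimikos-Stamatopoulos, Zhang and Katsoulakis [13] treat finite-sample and other errors in integral probability metrics by PDE methods.

**Functionals of empirical measures.** Lemma 6.1 uses the martingale decomposition of Jourdain and Tse [11], who insert the data points one at a time to prove a central limit theorem.

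**Entropy and Fisher information.** The entropy estimate within Lemma 6.2 is a log-Harnack inequality [16], proved by the change-of-measure coupling of [2]. For the Ornstein–Uhlenbeck process, initialization bounds in terms of a second moment appear in [8]. Lemma 7.1 is a form of an estimate of Conforti, Durmus and Gentiloni Silveri [9], who derive it by stochastic calculus. Related conditional-expectation arguments appear in [3, 15].

These tools are thus known. Our contribution is the arrangement (1), which lets them replace the Kolmogorov equations of [1].

## 6 Proof of Theorem 3.4

We need two lemmas, proved in Appendix A.

**Lemma 6.1** (Sampling). *For any deterministic Markov kernel $R$ preserving $\mathcal P_2$,*

$$\|G(m_0^NR)-G(m_0R)\|_2\le\frac{A_0}{\sqrt N}+\frac{2A_3}N.$$

**Lemma 6.2** (Mixing). *Under Assumption 3.1,*

$$\mathbb E\|m_T^N-m^*\|^2\le\Lambda e^{-2\rho T},\qquad\Lambda=e^{2\rho}\big(4+(1+\kappa)^2M\big).$$

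*Proof of Theorem 3.4.* The function $f$ in (5) satisfies $|f|\le A_0$, $|\nabla f|\le A_1$ and $|\Delta f|\le A_2$. Hence, for any coupling $(Z,Z')$ of $m$ and $m'$,

$$|G(m')-G(m)|\le A_0\|m'-m\|,\qquad |G(m')-G(m)|\le A_1\mathbb E|Z'-Z|. \tag{10}$$

The first bound makes (6) trivial for $\delta>1$, so let $\delta\le1$. We estimate the four links of (1).

**Step 1: initialization.** For every realization of the sample, $Q$ contracts total variation. By (10) and Lemma 6.2,

$$\|G(m^*Q)-G(m_T^NQ)\|_2\le A_0\sqrt\Lambda\,e^{-\rho T}.$$

**Step 2: score error.** Solve (3) with the Brownian motion of (2) and with $Y_0=\overleftarrow X_0$. Given the sample, $Y_{T-\delta}\sim m_T^NQ$ and $\overleftarrow X_{T-\delta}\sim m_\delta^N$. The noise cancels in $D=\overleftarrow X-Y$, so

$$|D_t|\le\int_0^t\big((\kappa+aL)|D_s|+a\,e_s\big)ds,\qquad e_s=\big|\nabla\log m^N_{T-s}-S^*_{T-s}\big|(\overleftarrow X_s).$$

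Grönwall's lemma gives $|D_{T-\delta}|\le ae^{(\kappa+aL)T}\int_0^{T-\delta}e_s\,ds$. By (10), Cauchy–Schwarz and Assumption 3.2,

$$\|G(m_T^NQ)-G(m_\delta^N)\|_2\le A_1a\sqrt{C_T}\,\epsilon.$$

**Step 3: sampling.** Lemma 6.1 with $R=P_\delta$ gives

$$\|G(m_\delta^N)-G(m_\delta)\|_2\le(A_0+2A_3)/\sqrt N.$$

**Step 4: early stopping.** Take $f$ in (5) for the pair $m_0,m_\delta$. Itô's formula, after mollifying $f$ if necessary, gives

$$|G(m_\delta)-G(m_0)|=\Big|\int_0^\delta\big\langle b\cdot\nabla f+\tfrac12\Delta f,m_t\big\rangle dt\Big|\le\big(A_1B+\tfrac12A_2\big)\delta.$$

Adding the four bounds and squaring proves (6).

For the last assertion, note that (4) was used only in Step 1. If $Q$ is deterministic, pass through $m_TQ$ in that step. Pinsker's inequality, (4) for $\nu=m_0$, and Lemma 6.1 with $R=P_TQ$ give

$$\|G(m^*Q)-G(m_T^NQ)\|_2\le A_0\sqrt{2H(m_0|m^*)}\,e^{-\rho T}+(A_0+2A_3)/\sqrt N.\qquad\blacksquare$$

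## 7 Proof of Theorem 3.8

Start the forward process from $m_0^N$, and put

$$V_t=\nabla\log p_t^N(X_t),\qquad I_t=\mathbb E_N|V_t|^2=\mathcal I(m_t^N|m^*).$$

The next lemma is also proved in Appendix A.

**Lemma 7.1.** *For $0<s\le t$, we have $\mathbb E_N|V_s-V_t|^2\le I_s-I_t$. In particular, $I$ is nonincreasing.*

*Proof of Theorem 3.8.* Let $Q$ now be the kernel of (8). The Ornstein–Uhlenbeck process satisfies Assumption 3.1 with $\kappa=\rho=1$, by the Gaussian logarithmic Sobolev inequality. It also satisfies $\langle|x|^2,m_t\rangle\le\langle|x|^2,m_0\rangle+d/2=M$ for all $t$. Since $g(\delta)=\delta$, Steps 1, 3 and 4 apply with $g(T)$ in place of $T$, with $\sqrt M$ in place of $B$, and with

$$(A_0,A_1,A_2,A_3)=(\|\varphi\|_\infty,\|\nabla\varphi\|_\infty,\|\Delta\varphi\|_\infty,0).$$

They yield the first two terms of the theorem.

For Step 2, give (7) and (8) the same initial point and the same noise. On $[t_k,t_{k+1})$, the difference $D=\overleftarrow X-Y$ satisfies

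$$\dot D_t=\dot g(T-t)\big(-D_t+V_{T-t}-S^*_{T-t_k}(Y_{t_k})\big).$$

Set $\eta_k^2=I_{T-t_{k+1}}-I_{T-t_k}$. Inserting $V_{T-t_k}$ and $S^*_{T-t_k}(\overleftarrow X_{t_k})$, and using Lemma 7.1, we get

$$\mathbb E_N\big|V_{T-t}-S^*_{T-t_k}(Y_{t_k})\big|\le\eta_k+\epsilon_k+L\,\mathbb E_N|D_{t_k}|.$$

The term $-D_t$ can only decrease $|D_t|$, so

$$\mathbb E_N|D_{t_{k+1}}|\le(1+Lh_k)\,\mathbb E_N|D_{t_k}|+h_k(\epsilon_k+\eta_k).$$

As $D_0=0$ and $\sum_kh_k\le g(T)$, iteration gives $\mathbb E_N|D_{t_K}|\le e^{Lg(T)}\sum_kh_k(\epsilon_k+\eta_k)$. The sum $\sum_k\eta_k^2$ telescopes and is at most $I_\delta$. By (10) and Cauchy–Schwarz,

$$
\mathbb E\big|G(m_T^NQ)-G(m_\delta^N)\big|^2\le2\|\nabla\varphi\|_\infty^2e^{2Lg(T)}\Big(g(T)\epsilon^2+\mathbb E[I_\delta]\sum_{k<K}h_k^2\Big). \tag{11}
$$

This yields the last two terms of the theorem, because $g(T)\le e^{2g(T)}$ and

$$h_k^2\le h\int_{t_k}^{t_{k+1}}|\dot g(T-t)|^2dt,\qquad 1\le e^{2g(T)}e^{2(\delta-g(T-t_{k+1}))}.\qquad\blacksquare$$

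The exponential weight enters only in the last line, where $C_T$ pays for it. Our proof therefore gives no independent reason to prefer that weight; for such a reason, see the Gaussian computation in [1, Section 5].

*Proof of Corollary 3.9.* With $u=e^{-g}$, the functional is $\int_0^T\dot u^2\,dt$. By Cauchy–Schwarz it is at least $(1-e^{-T'})^2/T$, with equality exactly when $u$ is affine. $\blacksquare$

## 8 Conclusion

Both estimates of [1] follow from the chain (1). The two links that involve the sampler use only the Lipschitz bounds (10). Second derivatives of $G$ are needed only for the two links that involve the forward process alone. This is why no regularity has to be propagated through the learned dynamics.

## References

1. V. de Bortoli, R. Elie, A. Kazeykina, Z. Ren, J. Zhang. Dimension-free error estimate for diffusion model and optimal scheduling. arXiv:2512.01820, 2025.
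2. M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
3. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
4. E. Beyler, F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.
5. G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
6. R. Buckdahn, J. Li, S. Peng, C. Rainer. Mean-field stochastic differential equations and associated PDEs. *Ann. Probab.*, 2017.
7. P. Cattiaux, G. Conforti, I. Gentil, C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.
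8. H. Chen, H. Lee, J. Lu. Improved analysis of score-based generative modeling: user-friendly bounds under minimal smoothness assumptions. *ICML*, 2023.
9. G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 2025.
10. F. Delarue, D. Lacker, K. Ramanan. From the master equation to mean field game limit theory: a central limit theorem. *Electron. J. Probab.*, 2019.
11. B. Jourdain, A. Tse. Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. *Electron. J. Probab.*, 2021.
12. D. Kwon, Y. Fan, K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. *NeurIPS*, 2022.
13. N. Mimikos-Stamatopoulos, B. J. Zhang, M. A. Katsoulakis. Score-based generative models are provably robust: an uncertainty quantification perspective. arXiv:2405.15754, 2024.
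14. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000. See also S. Bobkov, I. Gentil, M. Ledoux, Hypercontractivity of Hamilton–Jacobi equations, *J. Math. Pures Appl.*, 2001.
15. G. Reeves, H. D. Pfister. Information-theoretic proofs for diffusion sampling. Preprint, 2025.
16. M. Röckner, F.-Y. Wang. Log-Harnack inequality for stochastic differential equations in Hilbert spaces and its consequences. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 2010.
17. Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
18. D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 6.1

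Put $\xi_i=\frac1N\big(R(x_0^i,\cdot)-m_0R\big)$ and $\nu_i=m_0R+\xi_1+\dots+\xi_i$. The $\nu_i$ are probability measures leading from $\nu_0=m_0R$ to $\nu_N=m_0^NR$. Since $\frac{\delta G}{\delta m}(\cdot,x)$ is $A_3$-Lipschitz in total variation, (5) gives

$$G(\nu_i)-G(\nu_{i-1})=\Big\langle\frac{\delta G}{\delta m}(\nu_{i-1},\cdot),\xi_i\Big\rangle+r_i,\qquad|r_i|\le\frac{A_3}2\|\xi_i\|^2\le\frac{2A_3}{N^2}.$$

Given $x_0^1,\dots,x_0^{i-1}$, the first term has mean zero and variance at most $A_0^2/N^2$. These terms are therefore orthogonal, and their sum has $L^2$ norm at most $A_0/\sqrt N$. The remainders add up to at most $2A_3/N$. $\blacksquare$

### A.2 Proof of Lemma 6.2

For $T\le1$, use $\|m_T^N-m^*\|\le2$. Suppose $T>1$, and let $X$ start at $x$. The process $Z_t=X_t+(1-t)(y-x)$ starts at $y$ and satisfies $Z_1=X_1$. On $[0,1]$ its drift differs from $b(Z_t)$ by at most $(1+\kappa)|x-y|$. Girsanov's theorem thus gives

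$$H\big(P_1(x,\cdot)\,|\,P_1(y,\cdot)\big)\le\tfrac12(1+\kappa)^2|x-y|^2.$$

Average over $x\sim m_0^N$ and $y\sim m^*$. Joint convexity of $H$ yields $\mathbb EH(m_1^N|m^*)\le\frac12(1+\kappa)^2M$. Pinsker's inequality and (4) with $\nu=m_1^N$ now give

$$\mathbb E\|m_T^N-m^*\|^2\le e^{-2\rho(T-1)}(1+\kappa)^2M.\qquad\blacksquare$$

### A.3 Proof of Lemma 7.1

Let $c=e^{g(s)-g(t)}\le1$. The transition from time $s$ to time $t$ is $Pf(x)=\int f(cx+\sqrt{1-c^2}\,z)\,m^*(dz)$. It is reversible for $m^*$ and satisfies $\nabla Pf=cP\nabla f$. This identity applies to $p_s^N$, which is a finite sum of Gaussian functions. By reversibility, $p_t^N=Pp_s^N$ and

$$\mathbb E_N[V_s\mid X_t]=\frac{P(\nabla p_s^N)}{Pp_s^N}(X_t)=\frac{V_t}c.$$

Hence $\mathbb E_N|V_s-V_t|^2=I_s+I_t-2I_t/c\le I_s-I_t$. $\blacksquare$

## Appendix B. Proofs for Section 4

### B.1 Proof of (9)

Differentiating (4) at $t=0$ gives the logarithmic Sobolev inequality $H(\cdot|m^*)\le\mathcal I(\cdot|m^*)/(4\rho)$. By [14], it implies the Poincaré and transport inequalities

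$$\operatorname{Var}_{m^*}f\le\frac1{2\rho}\langle|\nabla f|^2,m^*\rangle,\qquad w^2:=W_2(m_0,m^*)^2\le\frac1\rho H(m_0|m^*).$$

Let $Z\sim m^*$ and $v=\|Z-\mathbb EZ\|_2$. The Poincaré inequality and stationarity give

$$\rho v^2\le\frac d2=-\mathbb E[(Z-\mathbb EZ)\cdot b(Z)]\le v\,\|b(Z)\|_2.$$

The Poincaré inequality for $|b|$ then gives

$$\rho v\le\|b(Z)\|_2\le\mathbb E|b(Z)|+\frac\kappa{\sqrt{2\rho}}\le B+\kappa w+\frac\kappa{\sqrt{2\rho}}.$$

Since $\sqrt M\le w+\sqrt2\,v$, inequality (9) follows. $\blacksquare$

### B.2 Proof of Proposition 4.1

In this regime the noised data points remain well separated, a phenomenon studied in [5]. We build a denoiser that recognizes each of them but returns $0$ on fresh noise.

Let $\eta=e^{-T}/16$, $\psi(r)=\min\{1,(r/\eta-1)_+\}$ and $R=\max_j|x_0^j|$. Define

$$F(x)=\sum_{j=1}^N\psi\Big(R^{-2}\min_{i\ne j}x\cdot(x_0^j-x_0^i)\Big)x_0^j,\qquad S_t^*(x)=-\frac{2\big(x-e^{-t}F(x)\big)}{1-e^{-2t}}.$$

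The summands are $2/\eta$-Lipschitz and have disjoint supports. Thus $L=O(1/(\delta\eta))$ and $C_T=\exp(O(d^{3/4}))$.

Fix $t\in[\delta,T]$. Start $X$ at $x_0^1$, and let $Y_0\sim m^*$ be independent of the sample. Given $x_0^j$, each of

$$X_t\cdot x_0^j-e^{-t}|x_0^1|^2\mathbf 1_{j=1}\qquad\text{and}\qquad Y_0\cdot x_0^j$$

is a centered Gaussian variable with variance at most $|x_0^j|^2/2$. Consider the event that all $|x_0^j|^2$ lie in $[d/4,d]$ and all these Gaussian variables have modulus at most $\eta d/8$. By Gaussian and chi-square tail bounds, its complement has probability at most $\exp(-cd^{9/10})$ for large $d$, with $c>0$ independent of $t$ and $d$.

On this event, the argument of $\psi$ for $j=1$ at $x=X_t$ is at least $3\eta$. At $x=rY_0$ with $0\le r\le1$, every argument is at most $\eta$. Therefore

$$F(X_t)=X_0,\qquad F(rY_0)=0\quad(0\le r\le1). \tag{12}$$

The exact score $\nabla\log m_t^N$ is given by the formula for $S_t^*$, with $F$ replaced by the posterior mean of the initial point under the prior $m_0^N$. By Jensen's inequality and exchangeability, the expected loss in Assumption 3.2 is at most

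$$O(T\delta^{-2})\sup_{t\in[\delta,T]}\mathbb E|F(X_t)-X_0|^2.$$

Now $|F(X_t)-X_0|\le2R$ and $\mathbb ER^4=O(Nd^2)$. By (12) and Cauchy–Schwarz, we may take $\epsilon^2=\exp(-c'd^{9/10})$ for some $c'>0$. In particular $C_T\epsilon^2=O(d^{-2})$.

Finally, the sampler is $\dot Y_s=Y_s+\frac12S^*_{T-s}(Y_s)$. When (12) holds, its solution is

$$Y_s=\Big(\frac{1-e^{-2(T-s)}}{1-e^{-2T}}\Big)^{1/2}Y_0.$$

The factor tends to $0$ at $s=T-\delta$, so the first coordinate of $Y_{T-\delta}$ tends to $0$ in probability. Hence $G(\mu^*_{T-\delta})\to1$ in $L^2$, whereas $G(m_0)=e^{-1/4}$. $\blacksquare$
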